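# The ATS Polytope Is an Affine Image of an STS Face Only If the Vertices Are Almost Doubled

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymmetric traveling salesman polytope on $n$ vertices is a face of the symmetric one on $2n$ vertices, and this is the basis of a known procedure for carrying facets from the first polytope to the second. We ask whether fewer vertices would do. We prove that if the asymmetric polytope is an affine image of any face of the symmetric polytope on $m$ vertices, then $m\ge 2n-O(\log^3 n)$. The same bound holds for every affine transformation of costs that preserves the optimal value up to an affine correction. We also show that, for fixed $0<\epsilon<2$, writing the asymmetric polytope as the convex hull of affine images of symmetric faces on at most $(2-\epsilon)n$ vertices takes $n^{\Theta(n)}$ such images.

## 1 Introduction

The *Asymmetric Traveling Salesman Problem* (ATSP) can be turned into the *Symmetric Traveling Salesman Problem* (STSP) by splitting vertices. The idea goes back to Karp [10], and the version with two copies of a vertex to Jonker and Volgenant [9]. Balas and Fischetti [3] and Balas, Carr, Fischetti and Simonetti [2] put it to polyhedral use. Their *A2S lifting* regards the asymmetric polytope as a face of the symmetric polytope on twice as many vertices, and lifts the facets of that face.

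Doubling looks wasteful. About half of the edges of the doubled graph are fixed to zero, and nearly all the coefficients that A2S lifting must compute belong to these edges. One might hope that a better construction would let them carry arcs, and so need fewer vertices. This paper shows that very few vertices can be saved.

Let $V$ and $W$ be sets of $n\ge3$ and $m\ge3$ vertices. Write $A(V)$ for the arcs of the complete digraph on $V$, and $E(W)$ for the edges of the complete graph $K_W$. A *tour* will always mean a directed Hamilton cycle on $V$, and a *Hamilton cycle* will mean one in $K_W$. We identify both with their incidence vectors. Their convex hulls are the polytopes $ATS(V)$ and $STS(W)$. Logarithms are natural.

We seek the least $m=m(n)$ for which $ATS(V)$ is an affine image of a face of $STS(W)$. This is the usual notion of reduction between polytopes [6], and it leaves much freedom. The face may be defined by any valid inequality, an edge may contribute to many arcs with arbitrary real coefficients, and a Hamilton cycle may be sent to a fractional point. Faces of traveling salesman polytopes are also very varied: every 0-1 polytope is a face of an asymmetric one [4].

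The only earlier lower bound we know of comes from comparing the dimensions $n^2-3n+1$ and $m(m-3)/2$, which gives $m(n)\ge(\sqrt2-o(1))n$. We prove that, for an absolute constant $C$,

$$2n-C\log^3 n\ \le\ m(n)\ \le\ 2n-1. \tag{1}$$

The upper bound is a minor variant of the classical construction. The lower bound is our main result.

The proof rests on a familiar difference between the two problems. A Hamilton cycle can be changed by exchanging two edges, whereas two tours always differ in at least three arcs. If a face uses many more than $m^2/4$ edges to represent the tours, it must admit many 2-interchanges. In each of them two edges determine three arcs, and this cannot happen often. Hence a large family of tours is represented on about $m^2/4$ edges. Such a family spans about $n^2$ dimensions, so $m$ is at least about $2n$.

Section 2 defines symmetric models and relates them to transformations of costs. Section 3 studies their 2-interchanges, and Section 4 finds the large family of tours. Section 5 proves (1). Section 6 treats reductions to several symmetric problems.

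## 2 Symmetric models of the ATSP

A *model of order $m$* is a pair $(G,\pi)$, where $G$ is a nonempty face of $STS(W)$, $|W|=m$, and $\pi(y)=My+q$ is an affine map with
$$\pi(G)\subseteq ATS(V).$$
The model *represents* a tour $X$ if $X\in\pi(G)$. It is *exact* if it represents every tour, that is, if $\pi(G)=ATS(V)$. Thus $m(n)$ is the least order of an exact model. We write $G=\{y\in STS(W):gy=g_0\}$, where $gy\ge g_0$ is valid for $STS(W)$.

### 2.1 A model on $2n-1$ vertices

Choose $h\in V$. Replace every other vertex $i$ by two copies $i^+$ and $i^-$, and put $h^+=h^-=h$. Let the edge $\{i^+,j^-\}$ stand for the arc $(i,j)$. Fix the edges $\{i^+,i^-\}$, $i\ne h$, to 1, and fix to 0 all other edges that stand for no arc.

Deleting $h$ from a Hamilton cycle in this face leaves a spanning path of a balanced bipartite graph. So $h$ has one neighbor of each sign, and contracting the fixed edges produces a tour. Every tour arises in this way. Hence $m(n)\le2n-1$. We do not claim this small saving as new; compare [9].

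### 2.2 Transformations of costs

Let $\mathrm{opt}_A$ and $\mathrm{opt}_S$ denote the optimal values of the ATSP on $V$ and the STSP on $W$. Exact models correspond to affine transformations of costs, even if the transformation is only required to work for costs between 1 and 2.

**Theorem 1** *An exact model of order $m$ exists if and only if there are affine maps $\Lambda:\mathbf R^{A(V)}\to\mathbf R^{E(W)}$ and $\ell:\mathbf R^{A(V)}\to\mathbf R$ such that*
$$\mathrm{opt}_S(\Lambda(c))=\mathrm{opt}_A(c)+\ell(c)\qquad\text{for all }c\in[1,2]^{A(V)}. \tag{2}$$

**Proof:** Given an exact model, let $\Lambda(c)=\beta g+M^Tc$ and $\ell(c)=\beta g_0-cq$. For large $\beta$, all optimal Hamilton cycles lie in $G$ whenever $c\in[1,2]^{A(V)}$. This gives (2).

Conversely, let $c^0$ have all entries $3/2$, so that every tour is optimal for $c^0$. Define $g,M,q$ by $\Lambda(c^0+b)=g+M^Tb$ and $\ell(c^0+b)=\ell(c^0)-bq$. Let $G$ be the face of $STS(W)$ that minimizes $g$. Taking the one-sided derivative of (2) at $c^0$ in an arbitrary direction $b$ gives
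$$\min_{y\in G}\,b(My+q)=\min_{x\in ATS(V)}bx.$$
Therefore $y\mapsto My+q$ maps $G$ onto $ATS(V)$. □

## 3 Two-Interchanges in a Model

Fix a model, and let $\mathcal R$ be the set of tours it represents. For $X\in\mathcal R$, the set $\{y\in G:\pi(y)=X\}$ is a face of $G$, because $X$ is an extreme point of $ATS(V)$. It therefore contains a Hamilton cycle.

Give the edges of $K_W$ distinct powers of 2 as weights $\omega$. Let $y(X)$ be the Hamilton cycle of least weight in this face. Orient it in either direction, once and for all. We call oriented edges of $K_W$ *darts*, to keep them apart from the arcs on $V$, and write $Y(X)$ for the set of $m$ darts so obtained.

For a nonempty family $\mathcal F\subseteq\mathcal R$, define
$$D(\mathcal F):=\bigcup_{X\in\mathcal F}Y(X),\qquad S(\mathcal F):=\bigcap_{X\in\mathcal F}X.$$
A pair of darts $e,f\in D(\mathcal F)$ is *forcing* for $\mathcal F$ if there is a set $N$ of three arcs, disjoint from $S(\mathcal F)$, such that
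$$X\in\mathcal F\ \text{ and }\ e,f\in Y(X)\quad\Longrightarrow\quad N\subseteq X.$$
A pair that occurs in no $Y(X)$, $X\in\mathcal F$, is forcing, since any three arcs outside $S(\mathcal F)$ will serve.

A *rhombus* consists of two paths of darts $u\to v\to z$ and $u\to v'\to z$ on four distinct vertices. Its two *opposite pairs* are
$$\{(u,v),(v',z)\}\qquad\text{and}\qquad\{(u,v'),(v,z)\}.$$

### 3.1 Proof that every rhombus has a forcing pair

**Theorem 2** *In every rhombus of $D(\mathcal F)$, at least one opposite pair is forcing for $\mathcal F$.*

**Proof:** We may assume that the first pair occurs in $Y(X)$ and the second in $Y(X')$, for some $X,X'\in\mathcal F$. Let $d\in\mathbf R^{E(W)}$ be $+1$ on $\{u,v'\}$ and $\{v,z\}$, be $-1$ on $\{u,v\}$ and $\{v',z\}$, and be 0 elsewhere.

If an oriented Hamilton cycle contains the first pair, then adding $d$ reverses its segment from $v$ to $v'$ and gives another Hamilton cycle. In the same way, $d$ can be subtracted from one that contains the second pair. So $y(X)+d$ and $y(X')-d$ both satisfy $gy\ge g_0$. It follows that $gd=0$, and both cycles lie in $G$.

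Let $\delta=Md$. If $\delta=0$, the minimality of $y(X)$ and $y(X')$ gives $\omega d=0$, which is impossible for distinct powers of 2. So $X+\delta$ is a point of $ATS(V)$ other than $X$. Write it as a convex combination of tours. One of these is different from $X$. It misses at least three arcs of $X$, since one or two directed paths covering $V$ can be closed into a tour in only one way. Hence $\delta$ is negative on a set $N$ of three arcs.

Now let $X''\in\mathcal F$ be any tour for which $Y(X'')$ contains the first pair. Then $y(X'')+d\in G$, so $X''+\delta\ge0$, and thus $N\subseteq X''$. On the other hand, $X'-\delta\le1$ shows that no arc of $N$ lies in $X'$. Therefore $N$ is disjoint from $S(\mathcal F)$. □

### 3.2 Counting rhombi

Wu [14] and Huang and Lyu [8] solved extremal problems for digraphs without two parallel walks or paths of length two. In particular, a digraph on $m$ vertices with no rhombus has at most $m^2/4+O(m)$ arcs. We need a counting version of this fact.

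**Theorem 3** *Let $D$ be a set of $m^2/4+\Delta$ darts on $W$, where $\Delta\ge40m$. Suppose that one opposite pair of each rhombus of $D$ is marked. Then some dart belongs to at least $\Delta/800$ marked pairs.*

**Proof:** Note that $m>40$. Let $H$ be the set of vertices incident with more than $m/4$ darts of $D$. Let $H^+$ consist of those whose outdegree is at least their indegree, and let $H^-=H\setminus H^+$.

At most $(m-|H|)m/4$ darts have an end outside $H$, and at most $|H|m/4$ go from $H^+$ to $H^-$. So at least $\Delta$ darts enter a vertex of $H^+$ or leave a vertex of $H^-$. The statement is unchanged by reversing all darts. We may therefore assume that there is a set $B$ of at least $\Delta/2$ darts, each entering a vertex of outdegree greater than $m/8$.

For $u\ne z$, let $c_{uz}$ count the paths $u\to v\to z$ in $D$ with $(u,v)\in B$. Their total $T$ satisfies
$$T\ge|B|(m/8-1)\ge|B|m/10\ge2m^2.$$
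By the Cauchy–Schwarz inequality, the number of rhombi with both initial darts in $B$ is
$$\sum_{u\ne z}\binom{c_{uz}}2\ \ge\ \frac12\Big(\frac{T^2}{m^2}-T\Big)\ \ge\ \frac{T^2}{4m^2}\ \ge\ \frac{|B|^2}{400}.$$
The marked pair of such a rhombus consists of an initial dart and a final dart, and these determine the rhombus. Hence some dart of $B$ lies in at least $|B|/400\ge\Delta/800$ marked pairs. □

## 4 A Large Family of Tours on Few Edges

We now pass to a family in which neither prescribing arcs nor forbidding darts can be done cheaply. The first requirement is the *spread* condition of [1, 12], and we obtain it by the maximization device used there. The second is in the spirit of the container method of Kleitman and Winston [11].

Throughout this section, let
$$k:=\lceil2\log n\rceil,\qquad K:=20000\,k^2.$$

**Theorem 4** *Let $n$ be sufficiently large, $m\le2n$ and $\mathcal R\neq\emptyset$. Then there is a nonempty $\mathcal F\subseteq\mathcal R$ with*
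$$|\mathcal F|\,(n/6)^{|S(\mathcal F)|}\ge n^{-K}|\mathcal R|\qquad\text{and}\qquad|D(\mathcal F)|\le m^2/4+80n. \tag{3}$$

**Proof:** Put $b(\mathcal F)=\max\{|D(\mathcal F)|-m^2/4,\ 40n\}$. Choose a nonempty $\mathcal F\subseteq\mathcal R$ that maximizes
$$|\mathcal F|\,(n/6)^{|S(\mathcal F)|}\,b(\mathcal F)^{-K}. \tag{4}$$
Since $b(\mathcal R)\le n\,b(\mathcal F)$, comparison with $\mathcal R$ gives the first part of (3).

Write $D=D(\mathcal F)$, $S=S(\mathcal F)$ and $\Delta=|D|-m^2/4$. Then $\Delta\le3n^2$. Suppose, for a contradiction, that $\Delta>80n$.

Let $X$ be uniformly distributed on $\mathcal F$. Passing to a nonempty subfamily cannot shrink $S$ or increase $b$. Comparing the value of (4) at $\mathcal F$ with its value at the subfamily defined by each event below, we obtain
$$\Pr[N\subseteq X]\le(6/n)^{|N|}\qquad\text{for }N\subseteq A(V)\setminus S, \tag{5}$$
$$\Pr[Y(X)\cap Q=\emptyset]\le\Big(1-\frac{|Q|}{\Delta}\Big)^K\le\exp\Big(-\frac{K|Q|}{\Delta}\Big)\qquad\text{for }Q\subseteq D,\ |Q|\le\frac\Delta2. \tag{6}$$
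Taking $Q=\{e\}$ shows that every dart $e\in D$ satisfies
$$\Pr[e\in Y(X)]\ \ge\ 1-\exp\Big(-\frac K{3n^2}\Big)\ \ge\ \frac K{6n^2}\ >\ \frac{3000k^2}{n^2}. \tag{7}$$

By Theorems 2 and 3, there are a dart $e\in D$ and a set $P\subseteq D$ of exactly $\lceil\Delta/800\rceil$ darts such that $\{e,f\}$ is forcing for each $f\in P$. Let $N_f$ be the corresponding set of three arcs. Note that $|P|\le n^2/144$ and $|P|\le\Delta/2$. We show that $e$ violates (7).

Call an arc *popular* if it lies in $N_f$ for more than $|P|/(4k)$ darts $f\in P$. There are at most $12k$ popular arcs, and none is in $S$. Whenever $N_f$ has at least two unpopular arcs, fix a set $N'_f$ of two of them. If $e\in Y(X)$, then one of the following events occurs.

(i) *$X$ contains two popular arcs.* By (5), this has probability at most $72k^2(6/n)^2=2592k^2/n^2$.

(ii) *$X$ contains $k$ pairwise disjoint sets $N'_f$.* By (5), this has probability at most $|P|^k(6/n)^{2k}\le4^{-k}\le n^{-2}$.

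(iii) *We have $e\in Y(X)$, but neither (i) nor (ii) occurs.* Take a maximal collection of pairwise disjoint sets $N'_f$ contained in $X$, and let $Z$ be its union. The collection has fewer than $k$ members. So $Z$ consists of fewer than $2k$ unpopular arcs, and the number of possible sets $Z$ is at most $(|P|+1)^k\le n^{2k}\le\exp(k^2)$.

Suppose that $f\in P\cap Y(X)$. Then $N_f\subseteq X$. As (i) fails, $N'_f$ is defined, and by maximality it meets $Z$. Hence $Y(X)$ is disjoint from
$$Q_Z:=\{f\in P:N_f\cap Z=\emptyset\}.$$
Since the arcs of $Z$ are unpopular, $|Q_Z|\ge|P|/2\ge\Delta/1600$. Applying (6) to each possible $Z$, we find that (iii) has probability at most $\exp(k^2-K/1600)\le n^{-2}$.

The three bounds add up to $(2592k^2+2)/n^2$, which contradicts (7). □

## 5 The Order of a Model

It remains to show that the family in Theorem 4 has almost full dimension. We do this for arbitrary permutation matrices.

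### 5.1 Proof that large families have large dimension

We use two concentration inequalities.

(a) Chatterjee [5, Proposition 1.1]. Let $a_{ij}\in[0,1]$, let $\sigma$ be a uniformly random permutation, and let $\xi=\sum_ia_{i\sigma(i)}$ have mean $\nu$. Then $\Pr[|\xi-\nu|\ge x]\le2\exp(-x^2/(4\nu+2x))$ for $x>0$.

(b) Hoeffding [7, Theorems 1 and 4]. Let $Q$ make up a fraction $p$ of a finite set, and let $x>0$. The probability that $Q$ contains at least a fraction $p+x$ of a uniformly random $j$-element subset is at most $\exp(-2jx^2)$.

The argument is an analogue, for permutations, of the standard bound on the number of sign vectors in a subspace [13].

**Theorem 5** *Let $L\ge0$. If a linear space $U$ of real $t\times t$ matrices contains at least $\exp(-L)\,t!$ permutation matrices, then*
$$\dim U\ge t^2-t(128L+321).$$

**Proof:** Consider the matrices in $U$ whose first $i-1$ rows vanish. Let $U_i$ be the space of their $i$th rows, and let $d_i=\dim U_i$. Then $\sum_id_i=\dim U$.

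For each $i$, call two columns equivalent if the difference of their unit vectors lies in $U_i$. Every class has at most $d_i+1$ members. There is a union $Q_i$ of classes with
$$(t-1-d_i)/4\le|Q_i|\le t/2.$$
Indeed, if some class has at least $t/2$ members, take its complement. Otherwise take classes in decreasing order of size until the total first reaches $t/4$.

Say that a permutation $\sigma$ *hits* at step $i$ if $\sigma(i)\in Q_i$. If two permutations in $U$ agree before step $i$, their values at $i$ are equivalent. So either both hit at step $i$ or neither does.

Now let $\sigma$ be uniformly random among all $t!$ permutations. Its expected number of hits is
$$\nu=\sum_i\frac{|Q_i|}t\ \ge\ \frac{t^2-t-\dim U}{4t}. \tag{8}$$
If $\nu=0$ we are done, so assume $\nu>0$.

Call step $i$ *fair* if at most three quarters of the $t-i+1$ columns not used before it lie in $Q_i$. Call it *predicted* if it is fair and some permutation in $U$ agrees with $\sigma$ before step $i$ and hits at step $i$. Both properties depend only on $\sigma(1),\dots,\sigma(i-1)$. Consider three events.

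(i) *There are fewer than $\nu/2$ hits.* By (a), this has probability at most $2\exp(-\nu/20)$.

(ii) *Some step with $t-i+1\ge\nu/4$ is not fair.* By (b), this has probability at most $\sum_{j\ge\nu/4}\exp(-j/8)\le9\exp(-\nu/32)$.

(iii) *There are at least $\lceil\nu/4\rceil$ predicted steps, and the first $\lceil\nu/4\rceil$ of them are hits.* Given the past, a predicted step is a hit with probability at most $3/4$. So this event has probability at most $(3/4)^{\nu/4}\le\exp(-\nu/32)$.

Suppose that $\sigma$ lies in $U$ and avoids (i) and (ii). Then at least $\nu/4$ of its hits occur at fair steps, and these steps are predicted. Moreover, $\sigma$ hits at every predicted step. So (iii) occurs.

It follows that $\exp(-L)\le12\exp(-\nu/32)$, whence $\nu\le32L+80$. Substituting this in (8) completes the proof. □

### 5.2 Proof that almost $2n$ vertices are needed

**Theorem 6** *There is an absolute constant $C$ with the following property. If $L\ge0$ and a model of order $m$ represents at least $\exp(-L)\,(n-1)!$ tours, then*
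$$m\ge2n-C(L+\log^3n).$$
*In particular, $m\ge2n-C\log^3n$ holds for every exact model and for every pair of affine maps satisfying (2).*

**Proof:** We may assume that $m\le2n$ and, by increasing $C$, that $n$ is large. Take $\mathcal F$ from Theorem 4. Put $s=|S(\mathcal F)|$ and
$$L'=L+(K+1)\log n=L+O(\log^3n).$$

The geometric mean of the $s$ largest of the numbers $1,\dots,n$ is at least $(n!)^{1/n}\ge n/3$. Hence $(n-s)!\,(n/6)^s\le2^{-s}n!$. At most $(n-s)!$ tours contain $S(\mathcal F)$, so (3) gives
$$1\ \ge\ \frac{|\mathcal F|}{(n-s)!}\ \ge\ 2^s\exp(-L'). \tag{9}$$
Thus $s\le2L'$. If $s=n$, then $2n-m\le4L'$ and we are done.

Otherwise, regard the tours in $\mathcal F$ as permutation matrices, and delete the rows and columns of the arcs in $S(\mathcal F)$. This leaves $|\mathcal F|$ distinct permutation matrices of order $n-s$. By (9) and Theorem 5, the linear span of $\mathcal F$ has dimension at least
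$$(n-s)^2-n(128L'+321)\ \ge\ n^2-n(132L'+321).$$

On the other hand, the cycles $y(X)$, $X\in\mathcal F$, together use at most $|D(\mathcal F)|$ edges. Their images under the affine map $\pi$ therefore span a space of dimension at most
$$|D(\mathcal F)|+1\le m^2/4+81n.$$
Combining the two estimates, we get
$$n(n-m/2)\ \le\ n^2-m^2/4\ \le\ n(132L'+402).$$
This proves the bound. The last assertion follows by taking $L=0$ and using Theorem 1. □

Together with Section 2.1, this establishes (1). We have not tried to make $C$ small, and we leave open whether $m(n)=2n-1$ for all large $n$.

## 6 Reductions to Several Symmetric Problems

A collection of models is a *cover* if each tour is represented by at least one of them. Equivalently, $ATS(V)$ is the convex hull of their images. Given a cover, one solves the ATSP by solving one STSP for each model and taking the best answer.

Branching provides a simple cover. Prescribe the first $j\le n-3$ arcs of the tour from a fixed vertex, contract them, and apply Section 2.1. This gives a cover by at most $n^j$ models of order $2(n-j)-1$. Theorem 6 shows that saving $\epsilon n$ vertices takes exponentially many models. We now show that the superexponential growth seen in branching is also unavoidable.

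**Theorem 7** *A model of order $m\le2n$ represents at most $n^{2n/3+m/6}(\log n)^{O(n)}$ tours. Consequently, for fixed $0<\epsilon<2$, the least size of a cover by models of order at most $(2-\epsilon)n$ lies between*
$$n^{(\epsilon/6-o(1))n}\qquad\text{and}\qquad n^{(\epsilon/2+o(1))n}.$$

**Proof:** Let $n$ be large and $\mathcal R\ne\emptyset$. Put $\eta=1/\log n$ and $r=10n^{2/3}\log n$. Let $d_{\mathcal F}(v)\ge1$ be the outdegree of $v$ in $D(\mathcal F)$. This time choose a nonempty $\mathcal F\subseteq\mathcal R$ that maximizes
$$|\mathcal F|\,r^{|S(\mathcal F)|}\prod_{v\in W}d_{\mathcal F}(v)^{-\eta}.$$
Write $D=D(\mathcal F)$ and $s=|S(\mathcal F)|$. Comparison with $\mathcal R$ gives
$$|\mathcal R|\le|\mathcal F|\,r^s\,m^{\eta m}\le|\mathcal F|\,r^s\exp(4n). \tag{10}$$

Give a dart $(v,z)\in D$ the weight $w(v,z)=\eta/d_{\mathcal F}(v)$, which is at least $1/(2n\log n)$. Let $X$ be uniform on $\mathcal F$. As in (5) and (6), maximality yields
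$$\Pr[N\subseteq X]\le r^{-|N|},\qquad\Pr[Y(X)\cap Q=\emptyset]\le\exp(-w(Q))$$
for all $N\subseteq A(V)\setminus S(\mathcal F)$ and $Q\subseteq D$. In particular, every $e\in D$ lies in $Y(X)$ with probability at least $1/(4n\log n)$.

We claim that the darts forming a forcing pair with a given $e\in D$ have total weight less than $2\log n$. If not, some set $Q$ of at most $5n\log^2n$ of them has $w(Q)\ge2\log n$. When $e\in Y(X)$, either $Y(X)$ misses $Q$, or $X$ contains one of at most $|Q|$ given triples of arcs outside $S(\mathcal F)$. Then
$$\Pr[e\in Y(X)]\le n^{-2}+|Q|\,r^{-3}<\frac1{4n\log n},$$
a contradiction. This proves the claim.

We next count the paths $u\to v\to z$ in $D$, with $z\ne u$, that start at a fixed vertex $u$. For $t$ a power of 2, let $B$ be the set of out-neighbors $v$ of $u$ with $t\le d_{\mathcal F}(v)<2t$. Let $T$ be the number of these paths with $v\in B$. If $t=1$, then $T\le m$.

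If $t\ge2$, then $T\ge|B|t/2$. By the Cauchy–Schwarz inequality, the paths form at least $\frac12T(T/m-1)$ rhombi. By Theorem 2, each rhombus supplies its own forcing pair $\{(u,v),(v',z)\}$ with $v,v'\in B$, and here $w(v',z)\ge\eta/(2t)$. The claim therefore gives
$$\tfrac12T(T/m-1)\ \le\ 4|B|\,t\log^2n\ \le\ 8T\log^2n,$$
so $T\le17m\log^2n$. Summing over $t$, we see that $O(n\log^3n)$ paths of length two start at $u$.

An oriented Hamilton cycle is determined by its first $\lfloor m/2\rfloor$ double steps from a fixed vertex. Since $Y(X)$ determines $X$, we obtain $|\mathcal F|\le n^{m/2}(\log n)^{O(n)}$. We also have $|\mathcal F|\le n^{n-s}$. Applying these bounds to $|\mathcal F|^{1/3}$ and $|\mathcal F|^{2/3}$ respectively gives
$$|\mathcal F|\,r^s\le n^{m/6}\,n^{2(n-s)/3}\,n^{2s/3}\,(\log n)^{O(n)}.$$
With (10), this is the first assertion.

There are $(n-1)!=n^{n-o(n)}$ tours, so the lower bound for covers follows. The upper bound is given by branching with $j=\lceil\epsilon n/2\rceil$. □
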